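\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\quad$\Box$\medbreak}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Limits of Trimming in the Traveling Repairman Problem with Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frederickson and Wittman approximate the unrooted traveling repairman problem with unit time windows by trimming each window to a half-unit period, and they offset the loss by a speedup $s$. The worst-case fraction of the optimal unit-speed profit that survives this trimming, for the best starting point of the periods, is determined exactly for all $1\le s\le 4$. Their bound of $s/4$ is tight for $2\le s\le 4$. Their bound of $(s+1)/6$ is tight nowhere in $1<s<2$, where the true fraction is an explicit function with infinitely many rational pieces. Arbitrary trimmings into identical or non-overlapping intervals are also considered, subject to equal windows being trimmed alike. For these, speedup $2+\sqrt3$ is shown to be necessary and sufficient to preserve the optimal profit on every instance, improving on the known sufficient speedup of 4. The negative results use requests on a line. They are unconditional limits on trimming, not hardness results for other algorithms.
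\end{abstract}

\section{Introduction}

A dispatcher whose clients have overlapping appointment windows can simplify the day by sorting the clients into separate shifts. Routes become easier to plan, but some good routes are lost, and the driver must go faster to make up for them. In this paper we determine how much faster.

In the unrooted traveling repairman problem, each \emph{service request} has a location in a weighted, undirected graph and a time window, here always of unit length. A \emph{service run} may start at any place and time, and its \emph{profit} is the number of requests that it visits during their windows. Let $\OPT$ be the largest profit of a run at unit speed. Frederickson and Wittman \cite{FW} gave the first constant-factor approximations on trees and on general graphs. They divide time into \emph{periods} of length $1/2$, \emph{trim} each window to a period that it contains, and solve the trimmed instance to within a factor $\gamma$, where $\gamma=1$ on a tree and $\gamma=2+\epsilon$ on a metric graph. In \cite{Speedup} they showed that a run at speed $s$ on trimmed windows can earn a fraction $(s+1)/6$ of $\OPT$ for $1\le s\le2$, and a fraction $s/4$ for $2\le s\le 4$.

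These bounds might be improved by a better analysis or by a better way of trimming. We settle the first possibility completely. Let $V(s)$ be the worst-case fraction of $\OPT$ earned by the best run at speed $s$ after trimming to half-unit periods, when the starting point of the periods is chosen optimally. We prove that $V(1)=1/3$, that $V(s)=s/4$ for $2\le s\le4$, and that for $1<s<2$,
\begin{equation}\label{eq:main}
V(s)=\frac{2+(s+1)Z}{4+6Z},\qquad\text{where}\quad
Z=\begin{cases}
\displaystyle\max_{k=1,2,\ldots}\{2k-(k^2+1)(s-1)\} & 1<s\le 7/4,\\[2mm]
(2-s)/(2s-3) & 7/4\le s<2.
\end{cases}
\end{equation}
This value lies strictly between $(s+1)/6$ and $1/2$. Thus the algorithm of \cite{Speedup}, if it tries all starting points, does better than was known throughout $1<s<2$.

For the second possibility, let a \emph{trimming} be any replacement of the windows by subintervals such that equal windows receive equal subintervals, and any two of the subintervals are identical or share at most one point. The subintervals may have different lengths, may leave gaps, and may depend on the entire instance. Some condition like the one on equal windows is needed, since otherwise each window could be shrunk to the instant at which an optimal run uses it. Define $U(s)$ like $V(s)$, but with the best of all trimmings. We prove that
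\[
U(s)=1\quad\text{if and only if}\quad s\ge 2+\sqrt3\approx3.732 .
\]
More precisely, $(s^2-3)/(4s-4)\le U(s)\le (s^2+1)/(4s)$ for $3\le s\le2+\sqrt3$, and $U(s)\le(s^2+4s-1)/(8s)$ for $1\le s\le3$. The positive bound comes from a simple rule that leaves gaps between periods. On a tree it gives a polynomial-time algorithm that earns $\OPT$ at speedup $2+\sqrt3$, in place of 4. Table~\ref{tab:values} compares the bounds.

\begin{table}[hbt]
\centering
\begin{tabular}{lcccccccc}
\toprule
Speedup $s$ & $1$ & $5/4$ & $3/2$ & $7/4$ & $2$ & $3$ & $7/2$ & $2+\sqrt3$\\
\midrule
Guarantee in \cite{Speedup} & .333 & .375 & .417 & .458 & .500 & .750 & .875 & .933\\
Exact value $V(s)$ & .333 & .394 & .442 & .482 & .500 & .750 & .875 & .933\\
Lower bound on $U(s)$ & .333 & .394 & .442 & .482 & .500 & .750 & .925 & 1\\
Upper bound on $U(s)$ & .500 & .556 & .604 & .647 & .688 & .833 & .946 & 1\\
\bottomrule
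\end{tabular}
\caption{Fractions of $\OPT$ that survive trimming, rounded to three places.}
\label{tab:values}
\end{table}

Our positive results use the ensemble method of \cite{Speedup}, which averages over runs that race back and forth along an optimal run. The new runs drift ahead for several periods and then return within a single period. Our examples for $V(s)$ are certified by potential functions, the standard dual certificates for mean-cycle problems such as the one in \cite{Karp}. The upper bound on $U(s)$ uses rotated space-time coordinates, which Bar-Yehuda, Even, and Shahar \cite{BES} used to design algorithms on a line.

The closest earlier work is \cite{FW,Speedup}. Trimming was extended to windows with lengths between 1 and 2 under speedup in \cite{Constrained}, and to several vehicles in \cite{Multi}. These papers give guarantees, and we know of no earlier examples that limit trimming with speedup. For unit windows on a line, a $(4+\epsilon)$-approximation had been given in \cite{BES}, and bicriteria algorithms that relax the windows are given in \cite{Bansal,Gao}. For windows of arbitrary lengths and prescribed endpoints, Zhao and Xiao \cite{ZX} recently gave an $O(\sqrt{\log n/\log\log n})$-approximation and ruled out a constant ratio unless P${}={}$NP.

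In Sect.~\ref{sec:alg} we recall the algorithms that we use, and in Sect.~\ref{sec:moves} we reduce the study of $V(s)$ to single periods. Sect.~\ref{sec:high} treats the range $2\le s\le4$. Sects.~\ref{sec:examples} and~\ref{sec:ensembles} give examples and matching ensembles for the more delicate range $1<s<2$. Sect.~\ref{sec:all} treats arbitrary trimmings.

\section{Algorithms on Trimmed Windows}
\label{sec:alg}

Let $n$ be the number of requests. The dynamic program of \cite[Sects.~3 and 4]{FW}, called REPAIR in \cite{Speedup}, takes a trimmed instance and a speed. In polynomial time $\Gamma(n)$ it finds a run with at least $1/\gamma$ of the best profit on that instance at that speed. On a metric graph it relies on \cite{CKP}. It is presented for half-unit periods, but uses only the fact that distinct periods do not overlap. We need it only to turn bounds on $V$ and $U$ into algorithms.

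As the starting point of the periods slides, the assignment of windows to periods changes only when a boundary passes the start of a window. Between such events all trimmed windows move together, which does not affect an unrooted problem. A \emph{canonical collection} of at most $n$ starting points therefore represents them all \cite[Lemma~4.1]{Speedup}. Running REPAIR on each gives a $\gamma/V(s)$-approximation in $O(n\Gamma(n))$ time. On trees, where REPAIR is exact, the worst-case ratio is exactly $1/V(s)$. For some rational $s$, algorithm SPEEDUP of \cite{Speedup} tries fewer starting points. Our examples apply to that version too, but our improved guarantees assume the full collection.

We take windows and periods to be closed. For half-open windows, the requests in our examples that are serviced at their deadlines can be moved back by $1/N$, which affects only the error terms. We write $x_+$ for $\max\{x,0\}$, and $[\mathcal P]$ for 1 or 0 according to whether $\mathcal P$ holds.

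\section{Moves, Ensembles, and Examples}
\label{sec:moves}

From here through Sect.~\ref{sec:ensembles}, we double all times and distances. A window is then $[r,r+2]$, and it is trimmed to the period $[t,t+1]$ for which $t-1<r\le t$.

Regard an optimal unit-speed run $R^*$ as a map from the real line into the graph, waiting before its first service and after its last. Any motion $x(t)$ along the line at speed at most $s$ gives a run $R^*(x(t))$ at speed at most $s$. If $R^*$ services a request with window $[r,r+2]$ at time $r+a$, we say that the request has \emph{lag} $a\in[0,2]$, and we place it at the point $r+a$ of the line. During the period $[t,t+1]$ we measure positions from the origin $t-1$. A request of lag $a$ that is trimmed to this period then lies in $[a,a+1]$.

A \emph{move} is the motion during one period. It starts at a position $y$, covers an interval $I$, and ends at a position $z$. Since the origin advances by 1, the next move starts at $y'=z-1$. Such a move exists exactly when
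\begin{equation}\label{eq:move}
y,z\in I\qquad\text{and}\qquad 2|I|\le s+|z-y| .
\end{equation}
Its \emph{coverage} of lag $a$ is $c_I(a)=|I\cap[a,a+1]|$.

A \emph{cycle} is a finite, cyclically ordered sequence of moves, each starting at the $y'$ of its predecessor. Reflecting positions about $3/2$ and reversing time gives another cycle, its \emph{mirror}, in which lags $a$ and $2-a$ exchange their coverage. An \emph{ensemble} is a distribution of some total weight $W>0$ over cycles. Each cycle shares its weight equally among its moves, and the \emph{yield} $H(a)$ is the weighted sum of their coverages of $a$. The following is a continuous form of the Average Coverage Proposition of \cite{Speedup}.

\begin{proposition}\label{prop:ensemble}
If an ensemble has $H(a)\ge vW$ for all $a\in[0,2]$, then $V(s)\ge v$.
\end{proposition}

\begin{proof}
Choose independently a uniform starting point for the periods, a cycle according to its weight, and a uniform phase in which to repeat that cycle. A request of lag $a$ has a uniform position in $[a,a+1]$, independent of the move made in its period. It is therefore serviced with probability at least $H(a)/W$, and some outcome has profit at least $v\cdot\OPT$.
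\end{proof}

\begin{proposition}\label{prop:example}
Let $\nu_0,\nu_1,\nu_2\ge0$ sum to 1, let $v>0$, and let $\psi$ be a continuous function on the real line. If every move satisfies
\[
\nu_0c_I(0)+\nu_1c_I(1)+\nu_2c_I(2)\le v+\psi(y)-\psi(y'),
\]
then $V(s)\le v$, even for instances on a line in which a unit-speed run services every request.
\end{proposition}

\begin{proof}
For each $r=i/N$ with $0\le i<N^2$, and each $a\in\{0,1,2\}$, put $\lceil N\nu_a\rceil$ requests with window $[r,r+2]$ at the point $r+a$. The run $x(t)=t$ services all of them, so $\OPT\ge N^3$.

Fix any starting point for the periods and any run at speed $s$. A move services at most
\[
\sum_a (N\nu_a+1)(Nc_I(a)+1)=N^2\sum_a\nu_ac_I(a)+O(N)
\]
requests. Sum from the first move that services a request to the last. There are at most $N+2$ terms. The values of $\psi$ telescope, and the first $y$ and last $y'$ lie in $[-s-1,s+3]$. The profit is thus at most $vN^3+O(N^2)$. Let $N$ grow.
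\end{proof}

For $s=1$, equal weights and $\psi=0$ give $V(1)\le1/3$, since $|I|\le1$. The Limited Loss Theorem of \cite{FW} states that $V(1)\ge1/3$, so $V(1)=1/3$.

\section{Tight Examples in the Range $2\le s\le4$}
\label{sec:high}

In this range the extreme lags 0 and 2 suffice. To profit from both in one period, a run must cross the empty interval $(1,2)$, and it then stands in a poor position to do so again.

\begin{theorem}\label{thm:high}
For $2\le s\le4$, $V(s)=s/4$.
\end{theorem}

\begin{proof}
The bound $V(s)\ge s/4$ is from \cite{Speedup}. In our terms, their run $A$ is the cycle with starting positions $0,s-1$ and intervals $[0,s]$, $[0,s-1]$. With weight 2 on it and on its mirror, the yield is $\min\{2,s-a\}+\min\{2,s-2+a\}\ge s$.

For the converse, let $\zeta=s-2$ and $\lambda=\min\{\zeta,1\}$. Let $g$ be the odd function with
\[
g(x)=\tfrac12\min\{(x-1)_+,\lambda\}-\tfrac14\min\{x,\lambda\}\qquad(x\ge0).
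\]
Then $|g|\le\lambda/4$, and $g$ is $\frac12$-Lipschitz. For a move, put $\alpha=c_I(0)$, $\beta=c_I(2)$, and $e=\alpha+\beta-1$. We claim that
\begin{equation}\label{eq:high}
g(y-1)-g(y'-1)\ge e-\zeta/2 .
\end{equation}
The theorem then follows from Proposition~\ref{prop:example} with $\nu_0=\nu_2=1/2$ and $\psi(y)=g(y-1)/2$.

If $e\le0$, then (\ref{eq:high}) follows from $|g|\le\zeta/4$. Let $e>0$. Then $\alpha,\beta\in[e,1]$, and the move visits both $1-\alpha$ and $2+\beta$, which are $2+e$ apart. Hence $e\le\lambda$.

If it visits $1-\alpha$ first, then $|(y-1)+\alpha|+|(y'-1)-\beta|\le\zeta-e$. The left side of (\ref{eq:high}) is at least $-g(\alpha)-g(\beta)-(\zeta-e)/2$, and each of $-g(\alpha)$ and $-g(\beta)$ is at least $e/4$.

If it visits $2+\beta$ first, then $|(y-1)-(1+\beta)|+|(y'-1)+(1+\alpha)|\le\zeta-e$. The left side of (\ref{eq:high}) is at least $g(1+\alpha)+g(1+\beta)-(\zeta-e)/2$, and
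\[
g(1+\alpha)+g(1+\beta)=\tfrac12\bigl(\min\{\alpha,\lambda\}+\min\{\beta,\lambda\}-\lambda\bigr)\ge e/2 .
\]
Indeed, either the two minima sum to $1+e$, or one equals $\lambda$ and the other is at least $e$.
\end{proof}

\section{Examples in the Range $1<s<2$}
\label{sec:examples}

In this section and the next, let $\eta=s-1$ and $\xi=\eta/2$. Choose an integer $k\ge1$ with $(2k-1)\xi\le1\le(2k+1)\xi$. This $k$ attains the maximum in (\ref{eq:main}). Define
\[
\varphi(x)=\sum_{j\ge1}(x-j\eta)_+,\qquad P=1-\eta+2\varphi(1-\xi)=2k-1-k^2\eta .
\]
For $\eta\le3/4$ we have $Z=P+1-\eta$. For $\eta\ge2/3$ we have $P=1-\eta$ and
\begin{equation}\label{eq:Zmin}
Z=\min\{2(1-\eta),\,(1-\eta)/(2\eta-1)\}.
\end{equation}
In all cases, $0<Z\le P+1-\eta$.

A move with $y'=y$ covers length at most $1+\xi$ of the interval $[0,3]$, which accounts for the fraction $(s+1)/6$ in \cite{Speedup}. We will show that covering more on average requires moves with $z<y$, and that preparing for such moves costs coverage of lags 0 and 2.

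Let $\hat x$ be the point of $[0,2]$ nearest to $x$, and let $\chi(x)=x/2-\hat x$. Define the \emph{gain} $G$ and the \emph{deficit} $D$ of a move by
\[
G=|I\cap[0,3]|-(1+\xi)+\chi(y')-\chi(y),\qquad D=1-c_I(0)-c_I(2).
\]

\begin{lemma}\label{lem:gain}
If $z\ge y$, then $G\le0$. If $z<y$, then $G\le\hat y-\hat y'-1$.
\end{lemma}

\begin{proof}
If $z<y$, then (\ref{eq:move}) gives $|I|\le\xi+(y-y')/2$, and the claim follows by substitution. If $z\ge y$, then (\ref{eq:move}) gives $|I|\le1+\xi+(y'-y)/2$, so
\[
G\le (y'-\hat y')-(y-\hat y)-|I\setminus[0,3]| .
\]
This is at most 0 if $y'\le y$. Otherwise the first two terms together equal the length of $[y,y']\setminus[0,2]$. Since $[y,y'+1]\subseteq I$, the part of this set below 0 lies in $I\setminus[0,3]$, and so does the part above 2 when translated by 1.
\end{proof}

To bound deficits, let
\[
\delta(x)=\bigl(\min\{x,\,1-\eta,\,2-\eta-x\}\bigr)_+ .
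\]
The interval $[x,x+s]$ has deficit $\delta(x)$ when $0\le x\le2-\eta$, and nonnegative deficit for every $x$. Each point $p$ of a move satisfies $|p-y|+|p-z|\le s$. Therefore $I\subseteq[b,b+s]$ and
\begin{equation}\label{eq:deficit}
D\ge\delta(b),\qquad\text{where } b=(y+y')/2-\xi .
\end{equation}
The next lemma gives a potential that accumulates these deficits.

\begin{lemma}\label{lem:Phi}
There is a continuous, nondecreasing function $\Phi$, equal to 0 on $(-\infty,0]$ and to $P$ on $[2,\infty)$, such that for all $x$,
\[
\Phi(x+\eta)-\Phi(x)\le\delta(x),\qquad \Phi(x)\le\varphi(x),\qquad \Phi(2-x)\ge P-\varphi(x).
\]
\end{lemma}

\begin{proof}
Let $F(x)=\sum_{j\ge1}\delta(x-j\eta)$, let $\bar F(x)$ be the same sum over all integers $j$, and put $\Phi=\min\{F,P\}$. The function $\delta$ is symmetric about $1-\xi$, and its slope decreases only at $1-\eta$ and at 1. Thus $\bar F$, which has period $\eta$, is convex on $[1-\eta,1]$ and symmetric about the midpoint of that interval. Hence $\bar F\ge\bar F(1-\xi)=P$ everywhere. For $x\ge2-\eta$ we have $F(x)=\bar F(x)$, and so $\Phi(x)=P$.

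For $x<2-\eta$, the slope of $F$ is the number of points $x-j\eta$, $j\ge1$, in $(0,1-\eta)$, minus the number in $(1,2-\eta)$. If the latter number is $i>0$, then $i\eta<x-1<1-\eta$, so the former is at least $i$. Thus $\Phi$ is nondecreasing.

The three inequalities follow from $F(x+\eta)-F(x)=\delta(x)$, from $F\le\varphi$, and from the identity $F(2-x)=\bar F(2-x)-F(x)$, which holds by the symmetry of $\delta$.
\end{proof}

Let $\Psi(x)=\Phi(x)+(x-2-\eta)_+-(-\eta-x)_+$, which is also nondecreasing.

\begin{lemma}\label{lem:pay}
Every move satisfies $ZG\le D+\Psi(y)-\Psi(y')$.
\end{lemma}

\begin{proof}
We first show that the right side is nonnegative. This is clear if $y'\le y$, so let $y<y'\le y+\eta$. If $y<-\eta$, then $I$ lies to the left of $y+s<1$, and
\[
D\ge\min\{1,-\eta-y\}\ge\Psi(y')-\Psi(y).
\]
The case $y'>2+\eta$ is symmetric. Otherwise $\Psi=\Phi$ on $[y,y']\subseteq[b,b+\eta]$, and Lemma~\ref{lem:Phi} and (\ref{eq:deficit}) give $\Psi(y')-\Psi(y)\le\delta(b)\le D$.

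We may therefore assume that $G>0$. Put $u=\hat y'$, $v=2-\hat y$, and $\rho=u+v$. By Lemma~\ref{lem:gain}, $G\le1-\rho$. Hence $0\le\rho<1$ and $y'<1<y$. Let $X=(y-2-\eta)_++(-\eta-y')_+$. Since $\varphi$ is convex and $\varphi(0)=0$,
\[
\Psi(y)-\Psi(y')\ge P-\varphi(u)-\varphi(v)+X\ge P-\varphi(\rho)+X .
\]
Also $2-v\le y\le2+\eta+X$ and $-\eta-X\le y'\le u$, so
\[
1-\eta-(v+X)/2\le b\le1+(u+X)/2 .
\]
By (\ref{eq:deficit}), $D+X\ge(1-\eta-\rho/2)_+$. It now suffices to prove that
\[
(1-\eta-\rho/2)_++P-\varphi(\rho)\ge Z(1-\rho)\qquad(0\le\rho\le1).
\]
The left side is concave on each side of $\rho=2-2\eta$, so at most three points need checking.

At $\rho=0$, the inequality is $Z\le P+1-\eta$. At $\rho=1$, it follows from $\varphi(1)=1-\eta+\varphi(1-\eta)\le P$.

The point $\rho=2-2\eta$ matters only if $\eta>1/2$, and there the right side is $Z(2\eta-1)$. If $\eta\ge2/3$, the left side is $P=1-\eta$, and (\ref{eq:Zmin}) applies. If $1/2<\eta<2/3$, then $k=2$, $P=3-4\eta$, $\varphi(\rho)=2-3\eta$, and $Z=4-5\eta$. The left side minus the right is then $10\eta^2-14\eta+5$, which is always positive.
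\end{proof}

\begin{theorem}\label{thm:upper}
For $1<s<2$, $V(s)\le(2+(s+1)Z)/(4+6Z)$, even on a line.
\end{theorem}

\begin{proof}
Since $|I\cap[0,3]|=1-D+c_I(1)$, Lemma~\ref{lem:pay} rearranges to
\[
(1+Z)\bigl(c_I(0)+c_I(2)\bigr)+Zc_I(1)\le1+(1+\xi)Z+(\Psi+Z\chi)(y)-(\Psi+Z\chi)(y').
\]
Divide by $2+3Z$ and apply Proposition~\ref{prop:example}.
\end{proof}

\section{Matching Ensembles in the Range $1<s<2$}
\label{sec:ensembles}

Our ensembles have $H(a)=H(2-a)$, so we consider only $0\le a\le1$. For such $a$ and for $0\le u\le1$, the interval $[0,1+u]$ and its reflection $[2-u,3]$ have combined coverage
\[
\sigma_u(a)=1-(a-u)_++(a-1+u)_+ .
\]
For $\xi\le u\le\eta$, let $S_u$ be the cycle with starting positions $0,2u-\eta$ and intervals $[0,1+u]$, $[0,1+\eta-u]$. The cycle $S_\eta$ is run $A$ of \cite{Speedup}. These cycles and their mirrors favor the extreme lags. We balance them with cycles that cross the whole interval $[0,3]$.

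Let $\theta=1-(2k-1)\xi$ and $\tau=\xi+\theta/2$, so that $0\le\theta\le\tau\le\eta$. Let $y_i=\theta+(i-1)\eta$. Then $y_k=1-\xi$ and $y_{2k}=2-\theta$. Table~\ref{tab:cycles} defines a cycle $C$ with $2k+4$ moves and a cycle $B$ with four moves. Every move of $S_u$, $C$, and $B$ satisfies (\ref{eq:move}), with equality in the length bound.

\begin{table}[hbt]
\centering
\begin{tabular}[t]{ccl}
\toprule
\multicolumn{3}{c}{Cycle $C$, for $s\le7/4$}\\
$y$ & $y'$ & $I$\\
\midrule
$-\xi$ & $0$ & $[-\xi,\,1+\xi/2]$\\
$0$ & $y_1$ & $[0,\,1+\tau]$\\
$y_i$ & $y_{i+1}$ & $[y_i,\,y_i+s]$, \ $1\le i<2k$\\
$y_{2k}$ & $2$ & $[2-\tau,\,3]$\\
$2$ & $2+\xi$ & $[2-\xi/2,\,3+\xi]$\\
$2+\xi$ & $-\xi$ & $[1-\xi,\,2+\xi]$\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}[t]{ccl}
\toprule
\multicolumn{3}{c}{Cycle $B$, for $s\ge7/4$}\\
$y$ & $y'$ & $I$\\
\midrule
$-\eta$ & $0$ & $[-\eta,\,1]$\\
$0$ & $\eta$ & $[0,\,s]$\\
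$\eta$ & $2\eta$ & $[\eta,\,\eta+s]$\\
$2\eta$ & $-\eta$ & $[0,\,2\eta]$\\
\bottomrule
\end{tabular}
\caption{Cycles that drift forward and then return in one period.}
\label{tab:cycles}
\end{table}

\begin{lemma}\label{lem:C}
For $1<s\le7/4$, $V(s)\ge(2+(s+1)Z)/(4+6Z)$.
\end{lemma}

\begin{proof}
Let $K(a)$ be the sum of the coverages of the moves of $C$. Their intervals form a family symmetric about $3/2$. Adding their lengths within $[0,1]$ and within $[0,3]$ gives
\begin{equation}\label{eq:K}
K(0)=2+(k^2+1)\xi=k+2-Z/2,\qquad 2K(0)+K(1)=(2k+4)(1+\xi)+1 .
\end{equation}
Give $C$ weight $2k+4$, and give each of $S_\xi$ and its mirror the weight
\[
w=\frac{K(1)-K(0)}{1-\eta}=\frac{2k-1-(3k^2-2k-1)\xi}{1-2\xi}.
\]
This is positive for $k=1$. For $k\ge2$ we have
\begin{equation}\label{eq:w}
w\ge3/2,\qquad\text{and}\qquad w\ge2\ \text{ if }\theta\ge\xi .
\end{equation}
The first bound says that $2k-5/2\ge(3k^2-2k-4)\xi$, and follows from $\xi\le1/(2k-1)$ and $k^2-5k+13/2>0$. The second says that $2k-3\ge(3k^2-2k-5)\xi$, and follows from $\xi\le1/(2k)$ and $k^2-4k+5>0$.

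The yield is $H=K+w\sigma_\xi$, the total weight is $W=2k+4+2w$, and $H(0)=H(1)$ by the choice of $w$. From (\ref{eq:K}) we get $2H(0)=W-Z$ and $3H(0)=(1+\xi)W+1$. Thus $v=H(0)/W$ satisfies $1-2v=Z(3v-1-\xi)$, whose solution is the claimed value. By Proposition~\ref{prop:ensemble}, it remains to show that $H\ge H(0)$ on $[0,1]$.

Let $a_j=(2j-1)\xi=y_{k+j}-1$ for $1\le j<k$. Let $p(a)$ count the $y_i$ below $a$, and let $q(a)$ count the $a_j$ below $a$. The coverage by $[y_i,y_i+s]$ has slope 1 on $(y_i-1,y_i)$, slope $-1$ on $(y_{i+1},y_{i+1}+1)$, and slope 0 elsewhere. Away from breakpoints, it follows that
\[
H'(a)=k+q(a)-2p(a)+[a>\theta]+[a<1-\xi]+\sigma'_{\xi/2}(a)+\sigma'_\tau(a)+w\sigma'_\xi(a),
\]
where $\sigma_u'(a)=[a>1-u]-[a>u]$.

On $(0,\xi)$ we have $q=0$ and $p=[a>\theta]$, so $H'\ge k-1\ge0$. On $(1-\xi,1)$ we have $p=k$ and $q=k-1$, so $H'=[a>1-\xi/2]-[a>\tau]$. This is at most 0 because $\tau\le(1+\xi)/2\le1-\xi/2$. Hence $H\ge H(0)$ on both intervals. If $k\ge2$, then $\tau\le(1-\xi)/2$, and so $H(1-\xi)=H(0)+\xi/2$.

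On $(\xi,1-\xi)$ we have
\[
H'(a)=k-w+q(a)-2p(a)+[\theta<a<\tau]+[a>1-\tau].
\]
Since $p$ jumps at $\theta$, this slope increases only at the points $a_j$ and $1-\tau$. It suffices to check $H$ at those points. If $k=1$, there are no $a_j$, and $1-\tau\le\xi$, so we are done.

Let $k\ge2$. On $(1-\tau,1-\xi)$, which has length $\theta/2\le\xi$, the slope is $2-w\le1/2$. Hence $H(1-\tau)\ge H(1-\xi)-\xi/2=H(0)$. The point $a_1=\xi$ has been handled, which finishes the case $k=2$.

Let $k\ge3$. For $a_1<a<a_{k-2}$, replacing $a$ by $a+\eta$ raises each of $p$ and $q$ by 1, and both bracketed terms vanish at $a+\eta$. Thus $H'(a+\eta)\le H'(a)$, the sequence $H(a_1),\ldots,H(a_{k-1})$ is concave, and only its last term needs checking. Between $a_{k-1}=1-\theta-2\xi$ and $1-\xi$, the slope is $1-w+2[a<1-3\xi]+[a>1-\tau]$. Therefore
\[
H(a_{k-1})-H(0)=\xi/2+(w-1)(\theta+\xi)-2(\theta-\xi)_+-\theta/2 .
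\]
By (\ref{eq:w}), this is at least $\xi$ if $\theta\le\xi$, and at least $(7\xi-3\theta)/2>0$ if $\theta\ge\xi$.
\end{proof}

\begin{lemma}\label{lem:B}
For $7/4\le s<2$, $V(s)\ge(2+(s+1)Z)/(4+6Z)$.
\end{lemma}

\begin{proof}
Let $e=1-\eta\le1/4$. Give weight 4 to $B$ and to its mirror. Their yield is
\[
K(a)=\sigma_0(a)+\sigma_{1-e}(a)+\sigma_{1-2e}(a)+\min\{1,a+e\}+\min\{1,a+1-2e\}.
\]
Thus $K(0)=4-e$, and $K$ has slopes $1,2,1,-1$ on the four intervals separated by $e$, $1-2e$, and $1-e$. In particular, $K\ge K(1)=K(0)+2-5e$ on $[1-2e,1]$.

Let $w=(2-5e)/e$. Spread weight $w$ uniformly over the cycles $S_u$, $\xi\le u\le\eta$, and the same weight over their mirrors. This adds $w\bar\sigma$ to the yield, where $\bar\sigma$ is the average of $\sigma_u$ over $u\in[0,\eta]$. We have
\[
\bar\sigma(0)=1,\qquad\bar\sigma(1)=\eta,\qquad\bar\sigma'(a)=-\min\{a,e,1-a\}/\eta .
\]
Since $we/\eta\le2$, the yield $H=K+w\bar\sigma$ has slope at least $1-2a/e$ on $(0,e)$ and at least 0 on $(e,1-2e)$. Integrating gives $H\ge H(0)$ on $[0,1-2e]$. On $[1-2e,1]$ we have $H\ge K(1)+w\eta=H(0)$. Proposition~\ref{prop:ensemble} now gives
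\[
V(s)\ge\frac{4-e+w}{8+2w}=\frac{2-e-e^2}{4-2e},
\]
which is the claimed value because $Z=e/(1-2e)$.
\end{proof}

Theorem~\ref{thm:upper}, the two lemmas, and Sect.~\ref{sec:alg} together give the following.

\begin{theorem}
For $1<s<2$, $V(s)$ is given by (\ref{eq:main}). With the full canonical collection, SPEEDUP finds a $\gamma(4+6Z)/(2+(s+1)Z)$-approximation in $O(n\Gamma(n))$ time, and on trees this ratio is tight for that algorithm.
\end{theorem}

\section{The Speedup Needed by Arbitrary Trimmings}
\label{sec:all}

We return to windows of unit length. Suppose that the windows sharing a period have starting times spread over an interval of length $m$. They have only time $1-m$ in common, while an optimal run may take time $1+m$ to service them. A run at speed $s$ can retrace that much of the optimal run within the common time exactly when $m\le\mu$, where
\[
\mu=\frac{s-1}{s+1},\qquad\text{so that}\qquad s(1-\mu)=1+\mu .
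\]
This number governs both the example and the algorithm.

\begin{theorem}\label{thm:all}
Even on a line, $U(s)\le(s^2+4s-1)/(8s)$ for $1\le s\le3$, and $U(s)\le(s^2+1)/(4s)$ for $s\ge3$.
\end{theorem}

\begin{proof}
Since $U$ is nondecreasing, we may assume that $s>1$. For each $r=i/N$ with $0\le i<N^2$, put two requests with window $[r,r+1]$ at the points $r$ and $r+1$. The run that is at $t$ at time $t$ services all $2N^2$ requests. Fix any trimming and any run $x(t)$ at speed at most $s$. Call a window \emph{full} if the run services both of its requests within its trimmed interval. The profit is at most $N^2$ plus the number of full windows.

Consider a trimmed interval that receives at least one full window. Let $r_1\le r_2$ be the earliest and latest starting times of its full windows, and let $m=r_2-r_1$. The interval lies in $[r_2,r_1+1]$, and during it the run visits both $r_1$ and $r_2+1$. Choose one such visit to each, and call the motion between them a \emph{sweep} of \emph{width} $m$. The sweep is \emph{forward} if it starts at $r_1$, and \emph{backward} otherwise. It covers distance $1+m$ in time at most $1-m$, so $m\le\mu$.

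The sweeps do not overlap in time. They occur within $[0,N+1]$, and each lasts at least $1/s$, so there are $O(N)$ of them. If $M$ is the sum of their widths, there are at most $NM+O(N)$ full windows.

To bound $M$, consider $Q^+(t)=st+x(t)$ and $Q(t)=st-x(t)$. Both are nondecreasing, and
\begin{equation}\label{eq:cone}
Q(t)=\mu\,Q^+(t)+(1+\mu)\bigl(t-x(t)\bigr).
\end{equation}
Let $\kappa=(1+\mu)/\max\{1,2\mu\}$. There are two ways in which $Q$ is forced to increase.

First, during a backward sweep of width $m$, it increases by at least $2(1+m)$. This is at least $2\kappa(m+\mu)$, because $(1+m)/(\mu+m)$ decreases in $m$ and $m\le\mu$.

Second, let a forward sweep of width $m$ be followed later by one of width $m'$. At the end of the first, $t-x(t)\le-m$. At the start of the second, $t-x(t)\ge m'$. By (\ref{eq:cone}), $Q$ increases between them by at least $(1+\mu)(m+m')\ge\kappa(m+m')$.

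Now take two successive forward sweeps, of widths $m$ and $m'$, and let $m''$ be the total width of the backward sweeps between them. Between the two, $Q$ increases by at least $\kappa(m+m'+2m'')$. This is the second fact if there is no backward sweep. Otherwise it follows from the first fact and $m+m'\le2\mu$. Summing, and applying the first fact to the remaining backward sweeps, we see that $Q$ increases by at least $2\kappa(M-\mu)$ from the start of the first sweep to the end of the last.

On the other hand, $Q(t)=(s-1)t+(t-x(t))$, and $|t-x(t)|\le1$ at both ends of every sweep. The increase is therefore at most $(s-1)(N+1)+2$, and $M\le(s-1)N/(2\kappa)+O(1)$. The fraction of requests serviced is at most
\[
\frac12+\frac{s-1}{4\kappa}+O(1/N).
\]
Finally, $\kappa=2s/(s+1)$ for $s\le3$, and $\kappa=s/(s-1)$ for $s\ge3$.
\end{proof}

For $s\ge3$, the proof suggests alternating forward and backward sweeps of the greatest possible width. The following rule permits this. Since $\mu\ge1/2$, its periods do not overlap, and consecutive periods are separated by gaps of length $2\mu-1$.

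\begin{center}
\begin{tabular}{l}
\toprule
\textbf{GAP-TRIM(speedup $s\ge3$, starting point $\omega$)}\\
\midrule
\quad For each integer $j$,\\
\quad\quad Let group $j$ consist of the windows that start in $(\omega+j\mu,\ \omega+(j+1)\mu]$.\\
\quad\quad Trim each window of group $j$ to $[\omega+(j+1)\mu,\ \omega+j\mu+1]$.\\
\bottomrule
\end{tabular}
\end{center}

The run used to analyze it adapts the two-period pattern of \cite{FW,Speedup}, using the gaps to get into position.

\begin{lemma}\label{lem:gap}
For $3\le s\le2+\sqrt3$ and every instance, there is an $\omega$ such that some run at speed $s$ earns at least $(s^2-3)/(4s-4)$ times $\OPT$ after GAP-TRIM. For $s=2+\sqrt3$, every $\omega$ works.
\end{lemma}

\begin{proof}
Let $f=s(2\mu-1)\ge0$, the distance that can be traveled during a gap. In the given range,
\[
d=\mu-f=\frac{4s-s^2-1}{s+1}
\]
satisfies $0\le d<1$. As before, we move along $R^*$ and name positions by the times at which $R^*$ reaches them. Measure times and positions from $\omega$. The requests of group $j$ that $R^*$ services lie in $[j\mu,\,1+(j+1)\mu]$.

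During the period $[\mu,1]$ of group 0, move from 0 to $1+\mu$, covering that whole group. Next, at speed $s$, follow one of two patterns:
\begin{center}
forward $f$, backward $1+f$, forward $\mu$;\qquad or\qquad forward $\mu$, backward $1+f$, forward $f$.
\end{center}
Each has length $1+\mu+2f=s(3\mu-1)$ and ends at position $2\mu$ at time $3\mu$. The motion can therefore be repeated every $2\mu$ time units, and it covers all even groups.

Each forward leg of a pattern lasts at least $f/s=2\mu-1$. Hence the backward leg takes place within $[2\mu,1+\mu]$, the period of group 1. It covers all of $[\mu,1+2\mu]$ except for a piece of length $d$, at the upper end in the first pattern and at the lower end in the second. If $s=2+\sqrt3$, then $d=0$ and nothing is missed.

In general, choose $\omega$ uniformly from $[0,2\mu)$ and the pattern by a fair coin. Consider a request that $R^*$ services a time $a\in[0,1]$ after its window starts. It falls in an odd group with probability $1/2$. Given that it does, its distance from the lower end of the range of that group is uniform in $[a,a+\mu]$. It is therefore missed with probability at most
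\[
\frac{(d-a)_++(d-1+a)_+}{4\mu}\le\frac d{4\mu}=1-\frac{s^2-3}{4s-4}.
\]
Some outcome attains the expected profit.
\end{proof}

\begin{theorem}\label{thm:threshold}
We have $U(s)=1$ if and only if $s\ge2+\sqrt3$. For $3\le s\le2+\sqrt3$, a $4\gamma(s-1)/(s^2-3)$-approximation to the unrooted repairman problem with unit windows and speedup $s$ can be found in $O(n\Gamma(n))$ time.
\end{theorem}

\begin{proof}
The bounds of Theorem~\ref{thm:all} are below 1 for $s<2+\sqrt3$. Lemma~\ref{lem:gap} gives $U(s)\ge1$ from that speed on, and an instance with one request shows that $U(s)\le1$. For the algorithm, the argument of Sect.~\ref{sec:alg} shows that at most $n$ values of $\omega$ represent all outputs of GAP-TRIM. Run REPAIR on each and keep the best run.
\end{proof}

At $s=2+\sqrt3$ the groups have width $1/\sqrt3$, whatever speed is taken as the unit. Lemma~\ref{lem:gap} therefore applies also to the speeding deliveryman problem with unit windows, which asks for the least speed that services all requests. The routines of \cite[Sects.~5 and 6]{FW} approximate that speed for non-overlapping periods within $1+\epsilon$ on a tree and within 2 on a metric graph. With GAP-TRIM, the overall ratios fall from $4+\epsilon$ and 8 to $2+\sqrt3+\epsilon$ and $4+2\sqrt3$.

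\section{Conclusion}

The worst-case cost of trimming unit windows to half-unit periods is now known at every speedup. It is attained on a line, by requests that an optimal run services at the beginning, middle, or end of their windows. Other trimmings lower the speedup that preserves the optimal profit from 4 to $2+\sqrt3$, and none lowers it further. To recover the optimal profit at a lower speed, an algorithm must keep some overlapping windows or treat equal windows differently. Below $2+\sqrt3$ our bounds on $U(s)$ do not meet, and its exact value there remains open.

\end{document}
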